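# When Can Chores Be Allocated Truthfully, Fairly and Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which preferences admit a truthful, Pareto optimal (PO) and fair mechanism without money, when $n\ge2$ additive agents share $m$ divisible items, or share indivisible items through lotteries. Li, Tao, Wang, Wu, Yang and Zhou recently gave such a mechanism for chores whose costs take two values. We show that for chores this is the exact limit, and that on richer domains even approximate fairness is lost.

First, for every $n$ and every set $S$ of real item values, a truthful, PO and proportional mechanism exists for all $m$ if and only if $S$ has at most two elements, or has at most one positive and at most one negative element. For every other $S$, one of the three properties fails by an additive $\Omega(m)$. Second, if $S$ contains five values of the same sign, then every truthful and PO mechanism leaves some agent with only $O(1)$ items at some profile. Finally, if the costs of chores range over an interval, however short, then every truthful and PO mechanism assigns all but $O(1)$ chores to a single agent at some profile, for each fixed $n$. Its maximin share ratio therefore tends to the trivial value $n$. For lotteries, the last two results concern ex-ante PO. None of the results assumes smoothness, anonymity or non-bossiness.

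## 1 Introduction

A rule for dividing items should be fair, should waste nothing, and should give agents no reason to lie. The usual formal versions of these goals are *proportionality (PROP)* or the stronger *envy-freeness (EF)*, *Pareto optimality (PO)*, and *truthfulness*. With indivisible items, fairness is relaxed to *envy-freeness up to one item (EF1)* or to an approximation of the *maximin share (MMS)*. Any two of the three goals are easy to meet for divisible items. Meeting all three is much harder, and we review goods and chores in turn.

**Truthful and Efficient Allocation of Goods.** When all additive valuations are allowed, truthful and PO mechanisms for two agents are dictatorial [Sch97]. For more agents they cannot treat equals equally [CT23], and the non-bossy ones are serial dictatorships [GP22]. Restricting the values helps. Bu and Tao [BT25] achieve all three goals for *bi-valued* goods. They also prove an impossibility for two agents with tri-valued goods.

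**Truthful and Efficient Allocation of Chores.** Sun and Chen [SC25] achieve all three goals for restricted additive costs, which include binary costs. Li et al. [LTW+25] do so for bi-valued costs, with a lottery that is ex-ante truthful, PO and EF, and ex-post EF1. If PO is not required, a mechanism that is truthful in expectation can guarantee 1.97-MMS for all additive costs [LTWZ26].

Li et al. ask whether fairness and efficiency are compatible with truthfulness for chores. Their mechanism gives a positive answer on one domain, which leads to the following questions.

> *For exactly which sets of values are the three goals compatible? When they are not, how much fairness can a truthful and PO mechanism retain?*

### 1.1 Our Contributions

Every item value is drawn from a known set $S\subseteq\mathbb R$. Positive values are goods and negative values are chores. Call $S$ *simple* if $|S|\le2$, or if $S$ has at most one positive and at most one negative element.

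We first answer the first question for every $n\ge2$ and every $S$ (Theorem 3.1). Truthful, PO and PROP mechanisms exist for all $m$ exactly when $S$ is simple. Otherwise one of the three properties fails by $\Omega(m)$. The positive side consists of the mechanisms of [BT25, LTW+25] and one elementary rule. The new part is that there are no other cases. In particular, the theorem of Li et al. extends to no set of three costs, for any number of agents. It does not even extend to agents with two publicly known positive costs each, unless the two costs have the same ratio for all agents (Corollary 3.4).

We then turn to the second question, where the main work lies. If $S$ contains five values of the same sign, every truthful and PO mechanism gives some agent at most $C$ items at some profile, where $C$ depends only on those values (Theorem 4.1). For goods, this excludes every constant fraction of the proportional share. For chores, it excludes every constant-factor approximation of EF. With two agents, any non-simple set suffices (Proposition 4.2).

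For chores, one lightly loaded agent does not force any single agent to be overloaded, so Theorem 4.1 leaves room for good share guarantees. Our last theorem removes that room. If costs range over an interval, every truthful and PO mechanism gives all but $O(1)$ chores to one agent at some profile, for each fixed $n$ (Theorem 5.1). Requiring ex-ante PO thus raises the best MMS ratio from at most 1.97 to $n-o(1)$.

The last two proofs share one idea. We lead one agent through a cycle of trades that returns him to his original menu with a better bundle. Part of the cycle consists of changes in a second agent's report, and a bossy mechanism could use these changes to take the profit back. We prevent this with *probes*. These are items that would pass to or from the second agent, against his change of report, if the first agent became poorer. For chores there is a further difficulty, since the mechanism may stop giving the second agent any work. Most of Section 5 deals with this.

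Some cases remain open. For $n\ge3$, we do not know whether three or four values always suffice in Theorem 4.1. Our proof of Theorem 5.1 does not cover a fixed finite set of costs. Both theorems assume exact truthfulness and exact PO of the fractional allocation.

### 1.2 Other Related Work

**Exchange Economies.** The conflict among the three goals goes back to Hurwicz [Hur72]. Zhou [Zho91] proves dictatorship for two agents, and Kato and Ohseto [KO02] show that bossy mechanisms escape it when there are more agents. Serizawa and Weymark [SW03] rule out minimum consumption guarantees, and Momi [Mom17] characterizes mechanisms when there are many goods. These works concern goods and use a continuum of non-linear preferences. Bhattacharya and Khare [BK26] characterize the domains admitting all three goals for two agents who divide a heterogeneous good.

**Mechanisms with Money.** In our instances a large set of identical items plays the role of money. The accounting in Section 3 follows the deficit argument of Myerson and Satterthwaite [MS83], and Proposition 4.2 is a discrete form of the Green–Laffont impossibility [GL79]. The reports in Section 4 imitate a private budget, which is known to obstruct efficient auctions [DLN12].

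## 2 Preliminaries

Let $N=[n]$ with $n\ge2$, and let $O$ be a set of $m$ items. Agent $i$ has a value $v_i(o)\in S$ for each item $o$. The *cost* of a chore is the negative of its value.

### 2.1 Allocations

An *allocation* is a matrix $x\in[0,1]^{n\times m}$ with $\sum_i x_i(o)=1$ for every $o$. Agent $i$ has utility $v_i\cdot x_i$. For $T\subseteq O$ we write $x_i(T)=\sum_{o\in T}x_i(o)$, and we say that agent $i$ *holds* $x_i(O)$ items.

An allocation is *PROP* if $v_i\cdot x_i\ge v_i(O)/n$ for all $i$. It is *EF* if $v_i\cdot x_i\ge v_i\cdot x_j$ for all $i,j$, which implies PROP. It is *PO* if no allocation is weakly better for all agents and strictly better for one. We use the following standard consequence of linear programming duality.

**Lemma 2.1.** *If $x$ is PO, there are weights $\lambda_i>0$ such that each item $o$ is held only by agents maximizing $\lambda_iv_i(o)$.*

### 2.2 Mechanisms

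A *mechanism* maps each profile of reports to an allocation. A randomized mechanism for indivisible items is identified with its marginal probabilities, so the properties above become its ex-ante properties. A mechanism is *truthful* if no agent ever gains by misreporting. The *menu* of an agent is the set of bundles he can obtain while the other reports are fixed. Truthfulness says that he receives his favorite bundle in the menu.

**Lemma 2.2.** *Suppose that in a truthful mechanism, with the other reports fixed, an agent receives $x$ by reporting $v$ and $x'$ by reporting $v'$.*

1. *(Monotonicity) $(v'-v)\cdot(x'-x)\ge0$.*
2. *(Locking) Suppose $v'(o)>v(o)$ only if $x(o)=1$, and $v'(o)<v(o)$ only if $x(o)=0$. Then $x'(o)=x(o)$ for every item whose value changed.*

*Proof.* For the first part, add $v\cdot x\ge v\cdot x'$ and $v'\cdot x'\ge v'\cdot x$. In the second part every term of $(v'-v)\cdot(x'-x)$ is nonpositive, so every term is zero. ∎

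To cover approximate and ex-post notions as well, Section 3 allows a mechanism to output a finite lottery over allocations. Such a mechanism has *slack* $\Delta$ if:

- no agent gains more than $\Delta$ in expectation by misreporting;
- every outcome gives each agent $i$ at least $v_i(O)/n-\Delta$;
- for no outcome is there an allocation that gives every agent more than $\Delta$ extra utility.

A truthful, PO and PROP mechanism has slack $0$.

## 3 Exact Fairness

**Theorem 3.1.** *Let $n\ge2$ and let $S\subseteq\mathbb R$ be nonempty.*

1. *If $S$ is simple, there is a truthful, PO and EF mechanism for every $m$.*
2. *Otherwise there is $\varepsilon>0$ such that, for all large $m$, no mechanism has slack $\varepsilon m$.*

The proof rests on a lemma in which each agent $i$ may have his own value set $S_i$. Fix a sign $\sigma\in\{1,-1\}$. A *rate* of agent $i$ is a number $s/|\beta|$, where $s,\beta\in S_i$ and $\beta$ has sign $\sigma$.

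**Lemma 3.2.** *Suppose agent 1 has rates $a,a'$, and each agent $j\ne1$ has rates $b_j,b_j'$, such that*
$$b_j<\min\{a,a'\},\qquad b_j'<a',\qquad \sum_{j\ne1}b_j'>(n-1)a.$$
*Then there is $\varepsilon>0$ such that, for all large $m$, no mechanism has slack $\varepsilon m$.*

*Proof.* Let $\rho\ge1$ bound the absolute values of these rates. Split the items into a set $Z$ of $k=\lfloor m/(10n^2\rho)\rfloor$ items and the *bulk* $Y$. Reporting the rate $s/|\beta|$ means reporting $s$ on $Z$ and $\beta$ on $Y$.

We divide an agent's utility by his $|\beta|$. Consider a mechanism whose slack is at most $\Delta$ in these units. We show that $\Delta=\Omega(k)$, so we may assume $\Delta\le k$.

Let $\mu_i=\sigma\,(x_i(Y)-|Y|/n)$, so that $\sum_i\mu_i=0$. Up to a constant, an agent with rate $r_i$ has utility $r_ix_i(Z)+\mu_i$. Every outcome satisfies
$$r_ix_i(Z)+\mu_i\ge r_ik/n-\Delta.\tag{1}$$
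Hence $\mu_i\ge-2\rho k$ for all $i$, and so $|\mu_i|\le2(n-1)\rho k$. By the choice of $k$, every agent holds at least $2\rho k$ bulk items.

We use the profile $P=(a',b_2,\dots,b_n)$, and the profiles obtained from $P$ by replacing $a'$ with $a$, or one $b_j$ with $b_j'$. In each of them agent 1 has the highest rate, by a margin of at least some constant $\kappa>0$.

Fix an outcome at one of these profiles, and let $\omega=k-x_1(Z)$. Giving all of $Z$ to agent 1 changes each agent's utility by some $g_i$ with $|g_i|\le\rho k$. The average $\bar g$ of these changes is at least $\kappa\omega/n$. Now change agent $i$'s amount of bulk by $\sigma(\bar g-g_i)$. This is feasible, because the changes sum to zero and each is at most $2\rho k$ in absolute value. Every agent then gains $\bar g$, so $\omega=O(\Delta)$.

Agent 1 therefore receives essentially all of $Z$ at each of these profiles, and misreports among them matter only through $\mu$.

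- When agent 1 reports $a$, inequality (1) gives $\mu_1\ge-(n-1)ak/n-O(\Delta)$. By approximate truthfulness, the same bound holds for $\mathbb E[\mu_1]$ at $P$.
- When agent $j$ reports $b'_j$, inequality (1) gives $\mu_j\ge b_j'k/n-O(\Delta)$. Again the same bound holds for $\mathbb E[\mu_j]$ at $P$.

Summing at $P$ gives
$$0\ge\frac kn\Big(\sum_{j\ne1}b_j'-(n-1)a\Big)-O(\Delta),$$
so $\Delta=\Omega(k)=\Omega(m)$. ∎

*Proof of Theorem 3.1.* For two values of the same sign, a truthful, PO and EF mechanism is given by [BT25] for goods and by [LTW+25, Lemma 5.2] for chores.

Every other simple set lies in some $\{a,0,c\}$ with $a<0<c$. Here we split each item equally among the agents who report the highest value for it. This maximizes total utility, so it is PO. An agent who values an item at $c$ gets the largest share of it that he can obtain, and no other agent gets more. An agent who values it at $a$ gets the smallest share that he can obtain, and no other agent gets less. So the rule is truthful and EF.

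If $S$ is not simple, it contains two values $q,p$ of the same sign $\sigma$ with $|q|<|p|$, and a third value $s$. If $s$ also has sign $\sigma$, relabel so that $|q|<|s|<|p|$. The four rates $q/|p|$, $\sigma$, $p/|q|$ and $s/|p|$ are then distinct. Sort them as $r_1<r_2<r_3<r_4$, and apply Lemma 3.2 with $a=r_2$, $a'=r_4$, $b_j=r_1$ and $b_j'=r_3$. ∎

### 3.1 Applications

The linear slack lets us treat indivisible items with ex-post guarantees.

**Corollary 3.3.** *Let $S$ be non-simple and fix $n\ge2$. For large $m$, no mechanism for indivisible items is truthful in expectation and always returns an allocation that is PO among integral allocations and envy-free up to $o(m)$ items.*

*Proof.* Restrict $S$ to a non-simple triple, and let $V$ be its largest absolute value. Envy-freeness up to $t$ items gives each agent at least $v_i(O)/n-tV$.

Suppose a fractional allocation gives every agent more than $nV$ extra utility. A vertex of the polytope of allocations with the same utilities has at most $m+n$ positive entries, so it splits at most $n$ items. Rounding them gives an integral Pareto improvement. Hence the mechanism has slack $o(m)$, contradicting Theorem 3.1. ∎

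Next we allow the two values to differ among agents.

**Corollary 3.4.** *Let $S_1,\dots,S_n$ be finite sets with at least two elements each, all of whose values have the same nonzero sign. A truthful, PO and PROP mechanism exists for all $m$ if and only if all the $S_i$ are pairs with the same ratio.*

*Proof.* If they are such pairs, rescale them to a common pair and apply Theorem 3.1.

Conversely, $\sigma$ is a rate of every agent, and it is neither his smallest nor his largest rate. Let agent 1 have the largest rate $a'$ of any agent, and put $a=\sigma$. Let $b_j$ be the smallest rate of agent $j$, and let $b_j'\ge\sigma$ be his largest rate below $a'$.

Lemma 3.2 applies unless every $b_j'$ equals $\sigma$. In that case $a'$ is the only rate above $\sigma$ of each $j\ne1$, so these $S_j$ are pairs with a common ratio. Repeating the argument with agent 2 in place of agent 1 shows the same for $S_1$. ∎

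## 4 Approximate Fairness with Five Values

The proof of Lemma 3.2 needs almost exact proportionality. Here we assume only that nobody is ever left with almost nothing.

**Theorem 4.1.** *Suppose $S$ contains five values of the same nonzero sign. There is a constant $C$, depending only on these values, such that for all $n\ge2$ and $m$, every truthful and PO mechanism gives some agent at most $C$ items at some profile.*

The profile uses only those five values. For goods, that agent therefore receives an $O(n/m)$ fraction of his proportional share. For chores, the most loaded agent envies him by a factor $\Omega(m/n)$.

*Proof.* Let $s_1<\dots<s_5$ be the absolute values. We treat goods and chores together. Put $w_i=|v_i|$, and put $z_i=x_i$ for goods and $z_i=1-x_i$ for chores. In both cases agent $i$ wants to maximize $w_i\cdot z_i$, and monotonicity holds for $w$ and $z$. Let
$$\Delta=\lceil2s_5/s_1\rceil+1,\qquad b=\Big\lceil\frac{(4\Delta+2)s_4}{s_3-s_2}\Big\rceil,\qquad C=2b+2\Delta+2.$$
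Assume for contradiction that every agent always holds more than $C$ items.

The *special* items are a set $D$ of $b$ items and two probes $p,q$. The other $M$ items form the bulk $Y$. We order them, and write $E_e$ for the first $e$. Every agent always holds some bulk.

Agent 1 uses two reports, with the following absolute values.

| | bulk | $D$ | $p$ | $q$ |
|---|---|---|---|---|
| $A$ | $s_4$ | $s_1$ | $s_3$ | $s_2$ |
| $B$ | $s_4$ | $s_4$ | $s_2$ | $s_3$ |

The agents $i\ge3$ have fixed reports. For goods they report $s_5$ on the bulk and $s_1$ on the special items. For chores the absolute values are $s_1$ on the bulk and $s_5$ on the special items.

**Structure of PO allocations.** All agents other than 2 hold some bulk and value it uniformly. So we can scale the weights of Lemma 2.1 to make $\lambda_iw_i=1$ on the bulk for all $i\ne2$. Agent 1 then beats every $i\ge3$ on each special item, so $z_1+z_2=1$ on the special items. Write $z=z_2$ and $\theta=1/\lambda_2$. For every item,
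$$z(o)=1\ \text{ if }\ w_2(o)>\frac{\theta\,w_1(o)}{s_4},\qquad z(o)=0\ \text{ if }\ w_2(o)<\frac{\theta\,w_1(o)}{s_4}.\tag{2}$$
Our assumption also gives $C-b-2<z(Y)<M$.

A report of agent 2 has *shape* $(e;h,l)$, where $h>l$, if $w_2=h$ on $E_e$ and $w_2=l$ on the rest of the bulk. For such a report $l\le\theta\le h$. If $\theta<h$, then $z=1$ on $E_e$. If $\theta>l$, then $z=0$ on $Y\setminus E_e$. Values on the probes are arbitrary unless specified, and the probes contribute at most $2s_5<\Delta s_1$ to his utility.

For $X\in\{A,B\}$, let $L_X$ be the largest $e$ such that agent 2's menu against $X$ contains a vector equal to 1 on $E_e$. Define $W_X$ in the same way with $E_e\cup D$ in place of $E_e$. We have $L_X<M$.

Take shape $(C-b-2;s_5,s_1)$. Then $z$ is positive somewhere on the bulk outside the prefix, so $\theta=s_1$ and $z=1$ on the prefix. Hence $L_A\ge b+2\Delta$. This keeps all the prefix lengths below nonnegative.

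**Step 1: $W_A\ge L_A-\lceil bs_2/s_4\rceil-\Delta$.** Let $e$ be the right-hand side. Against $A$, use shape $(e;s_5,s_4)$ with $s_2$ on $D$.

If $\theta>s_4$, agent 2's utility is at most $s_5e+s_2b+2s_5$. The vector defining $L_A$ gives him at least $s_5e+s_2b+s_4\Delta$, which is more. So $\theta=s_4$, and (2) gives $z=1$ on $E_e\cup D$.

**Step 2: $W_B\ge W_A-\Delta$.** Let $e=W_A-\Delta$. Use shape $(e;s_4,s_1)$ with $s_1$ on $p$, and $s_5$ on $D$ and $q$. By (2), $z=1$ on $D$ and $q$ against both $A$ and $B$.

Against $A$ we have $\theta=s_1$, since otherwise the vector defining $W_A$ would be better. Hence $z(p)=1$. Suppose that against $B$ the vector $z$ is not 1 on all of $E_e$. Then $\theta=s_4$ and $z(p)=0$.

Among the items on which $A$ and $B$ differ, $z_1$ then changes only on $p$. It rises there from 0 to 1 while $w_1(p)$ falls from $s_3$ to $s_2$. This contradicts monotonicity.

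**Step 3: $L_B\ge W_B+\lfloor bs_3/s_4\rfloor-\Delta$.** Let $e$ be the smaller of $M$ and the right-hand side, so $e\ge W_B$. Against $B$, use shape $(e;s_4,s_1)$ with $s_3$ on $D$.

If $z$ is not 1 on all of $E_e$, then $\theta=s_4$, and $z$ vanishes on $D$ and on $Y\setminus E_e$. The utility is then at most $s_4e+2s_5$. The vector defining $W_B$ gives at least $s_4W_B+s_3b\ge s_4(e+\Delta)$, which is more. Hence $L_B\ge e$, and the claim follows from $L_B<M$.

**Step 4: $L_A\ge L_B-\Delta$.** Let $e=L_B-\Delta$. Use shape $(e;s_5,s_2)$ with $s_1$ on $D$, $s_5$ on $p$ and $s_2$ on $q$. By (2), $z(p)=1$ against both reports.

Against $B$ we have $z=0$ on $D$. Also $\theta=s_2$, since otherwise the vector defining $L_B$ would be better. Hence $z(q)=1$. Suppose that against $A$ the vector $z$ is not 1 on all of $E_e$. Then $\theta=s_5$, so $z=0$ on $D$ and on $q$.

As agent 1 moves from $B$ to $A$, among the special items $z_1$ then changes only on $q$. It rises there while $w_1(q)$ falls, which again contradicts monotonicity.

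Adding the four steps gives
$$0\ge\lfloor bs_3/s_4\rfloor-\lceil bs_2/s_4\rceil-4\Delta>\frac{b(s_3-s_2)}{s_4}-2-4\Delta\ge0,$$
a contradiction. ∎

With two agents, no third party can absorb payments, and fewer values suffice.

**Proposition 4.2.** *If $n=2$ and $S$ is not simple, every truthful and PO mechanism gives some agent at most one item at some profile.*

*Proof.* Suppose not. Use the rates $r_1<\dots<r_4$ from the proof of Theorem 3.1, with $Z$ a single item. Both agents always hold some bulk, so by Lemma 2.1 the agent with the higher rate gets $Z$. Write $\mu=\mu_1=-\mu_2$.

By truthfulness, neither agent can change $\mu$ without changing who gets $Z$. So $\mu$ has one value $\mu_W$ whenever agent 1 has the higher rate, and one value $\mu_L$ whenever he has the lower rate.

At $(r_2,r_2)$ the utilities sum to $r_2$, and either agent can report $r_1$. This gives $r_2\ge\mu_L-\mu_W$. At $(r_3,r_3)$ either agent can report $r_4$, which gives $r_3\ge(r_3+\mu_W)+(r_3-\mu_L)$. Together these imply $r_2\ge r_3$, a contradiction. ∎

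## 5 Share Guarantees for Chores

In this section all items are chores, and we work with costs.

**Theorem 5.1.** *Suppose the admissible costs include a nondegenerate interval of positive numbers, and let $n\ge2$. There is a constant $C$, depending only on $n$ and the interval, with the following property. For every $m$, every truthful and PO mechanism gives one agent at least $m-C$ chores at some profile with costs in that interval.*

The maximin share of agent $i$ is the least possible cost to him of the worst bundle in a partition of the chores into $n$ bundles. It is at most $c_i(O)/n+\max_oc_i(o)$, which yields the following.

**Corollary 5.2.** *On such a domain and for fixed $n$, every ex-ante truthful and ex-ante PO mechanism for indivisible chores gives some agent, at some profile, an expected cost of at least $n-O(1/m)$ times his maximin share.*

This is tight when all costs are positive, since assigning every chore to one fixed agent is truthful and PO and has ratio at most $n$.

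The proof runs a cycle like that of Section 4, between a heavily loaded agent and a partner. The partner may now be given no bulk at all. We keep him involved through a large set $P$ of chores that only he can take off the first agent.

### 5.1 The Instance

Rescale the costs and choose $\eta>0$ so that $e^{501\eta}\le1.1$ and $e^{\eta k}$ lies in the interval for all $|k|\le501$. We say that the cost $e^{\eta k}$ has *level* $k$. All costs below lie in $[0.9,1.1]$. Two costs whose levels differ by $d$ differ by between $0.9\eta d$ and $1.1\eta d$.

Let $b=\lceil8n/\eta\rceil$ and $W=1000b$. Each agent $i$ is assigned disjoint *private* chores: a set $D_i$ of size $b$, sets $P_i$ and $R_i$ of size $W$, and one chore $q_i$. There are $\Sigma=n(b+2W+1)$ private chores in all, and the others form the bulk. Put $C=2n(\Sigma+W+2n)$.

Assume for contradiction that every agent always holds fewer than $m-C$ chores. In particular $m>C$. Agent $i$ has two basic reports, with the following levels, where $k\ne i$.

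| | bulk | $D_i$ | $P_i$ | $R_i$ | $q_i$ | $D_k$ | $P_k$ | $R_k$ | $q_k$ |
|---|---|---|---|---|---|---|---|---|---|
| standard | 0 | 115 | 0 | 0 | 1 | 350 | 370 | 360 | 5 |
| alternative | 0 | 0 | 1 | 1 | 0 | 350 | 370 | 360 | 5 |

When all reports are standard, some agent holds at least $m/n$ chores. We call him the *victim*. Since all costs lie in $[0.9,1.1]$, truthfulness gives:

**(F0)** While the others report their standard costs, the victim holds at least $m/(2n)$ chores under each report used below.

Fix distinct offsets $\epsilon(o)\in(0,0.1)$. From now on, the victim's level for $o$ is an integer plus $\epsilon(o)$. We describe his reports by the integer parts, and call these *nominal* levels. Every other agent uses a basic report.

By Lemma 2.1, at each profile there are numbers $\ell_i$ such that a chore is held only by agents minimizing $\ell_i$ plus their level for it. We call this sum the agent's *bid*. Shift the numbers so that the smallest $\ell_i$ among the non-victims is 0, and write $-\theta$ for the victim's number. The lowest non-victim bid is then 0 on the bulk and lies in $[0,370]$ on every chore. We use three further facts.

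**(F1)** The victim holds at most $n-1$ chores fractionally. Indeed, the offsets are distinct and the other levels are integers, so he ties with each other agent on at most one chore.

**(F2)** The victim never holds the whole bulk, so $\theta$ is at most his largest bulk level. This level will always be below $113.1$. Hence he never holds a chore of nominal level $500$. If $\theta\ge-113$, he holds every chore of nominal level $-500$.

**(F3)** Let $j$ be a non-victim, and consider one of his private chores, with level $u$ for him and level $h$ for the other non-victims. If $\ell_j<h-u$, he bids lower than all of them. If $\ell_j>h-u$, he holds none of it. If $\ell_j>0$, he holds only his own private chores. The last two claims hold because some other non-victim then has number 0.

### 5.2 Proof of Theorem 5.1

We construct reports $\tau_0,\dots,\tau_3$ for the victim and bundles $x^0,\dots,x^4$. The bundle $x^4$ will lie in the same menu as $x^0$ and cost less under $\tau_0$.

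**Step 1: choosing a partner.** Let all the others report their standard costs. The report $\tau_0$ has nominal level 0 on the bulk and 500 on the victim's private chores. For each other agent $k$, it has nominal levels $113,10,-1,2$ on $D_k,P_k,R_k,q_k$ respectively. Let $x^0$ be the victim's bundle.

By (F0) and (F2), he holds some but not all of the bulk, so $0<\theta<0.1$. Fix a non-victim $j$ with $\ell_j=0$, and drop the index from $D_j,P_j,R_j,q_j$. Comparing bids, $x^0$ contains all of $D$ and $R$ and none of $P$ or $q$.

By (F0), (F1) and the choice of $C$, the bundle $x^0$ fully contains at least $W+2$ bulk chores. It contains nothing of at least $W$ other bulk chores.

**Step 2: locking.** Choose a fully held bulk chore $y$. Let $F$ consist of $y$ and the fractionally held chores, so $|F|\le n$. Obtain $\tau_1$ from $\tau_0$ by changing nominal levels as follows:

- bulk chores outside $F$ get $-9$ if held and $9$ if not, and $y$ gets $-1$;
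- $D,P,R,q$ get $-500,\,11,\,-2,\,3$ respectively;
- all other private chores outside $F$ get $-500$ if held and $500$ if not.

By locking, the victim's holdings of the changed chores stay the same. He still holds $y$, so $\theta>-1$. His bids on $q$ and $P$ are thus below $4.1$ and $12.1$, and only $j$ can match them. So $j$ holds all of $P$ and $q$, and none of $D$ or $R$.

**Step 3: the partner switches to his alternative report.** Measure the gains and losses of $j$ in numbers of chores. Monotonicity for $j$, together with $e^{115\eta}-1\le127(e^\eta-1)$, gives
$$\operatorname{loss}(q)+\operatorname{gain}(R)\le\operatorname{loss}(P)+127\operatorname{gain}(D).\tag{3}$$
We show that the right-hand side is zero. All numbers below refer to the new profile.

Suppose $j$ holds some of $D$. Then $\ell_j\le350$ by (F3), and $\ell_j+\theta<-499$. So he is the unique lowest bidder on $R$ and on $P$. Now (3) gives $W\le127b$, which is false.

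Suppose $j$ does not hold all of $P$. Then $\ell_j\ge369$ or $\ell_j+\theta\ge10$. In either case he holds none of $q$ or $R$. In either case $\ell_j>0$, because $\theta<9.1$ by (F2). By (F3), his bundle is then a proper part of $P$. He would gain by this switch when his true costs are standard, a contradiction.

By (3), therefore, $j$ holds all of $q$ and none of $R$. Holding $q$ gives $\ell_j\le5$ and $\ell_j+\theta<3.1$. He then bids lower on $R$ than every other non-victim, so the victim holds $R$ and $\ell_j+\theta\ge-3$. Thus $-8\le\theta<3.1$.

It follows that the victim's new bundle $x^1$ agrees with $x^0$ outside $F$. Hence
$$\tau_0\cdot x^1\le\tau_0\cdot x^0+1.1n.\tag{4}$$

**Step 4: the victim sheds $D$ cheaply.** Choose sets $Y_1$ and $Y_2$ of $W$ bulk chores each, with nominal levels $-9$ and $9$ respectively under $\tau_1$. Obtain $\tau_2$ from $\tau_1$ by resetting $Y_1\cup Y_2$ to nominal level 0, and giving $D,P,R,q$ the nominal levels $112,\,111,\,-500,\,500$. Let $x^2$ be the victim's bundle, with $j$ still using his alternative report.

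Monotonicity says $(\tau_2-\tau_1)\cdot(x^2-x^1)\le0$. In this sum:

- $P$ contributes at least $90\eta\,x^2(P)$;
- each of $Y_1$ and $Y_2$ contributes at least $-10\eta W$;
- $D$ contributes at least $-700\eta b$;
- $R$ and $q$ contribute nonnegatively.

Hence $x^2(P)<W/4$.

We claim that $0\le\theta\le0.1$. If $\theta<0$, then relative to $x^1$ the victim sheds all of $Y_1$ and takes on chores only in $P\cup F$. Since $0.9W>1.1(W/4+n)$, he would prefer $x^2$ to $x^1$ under $\tau_1$, which is impossible. If $\theta>0.1$, he takes on all of $Y_2$ and sheds chores only in $D\cup F$. Since $0.9W>1.1(b+n)$, he would prefer $x^1$ to $x^2$ under $\tau_2$, which is also impossible.

So $x^2$ agrees with $x^1$ outside $Y_1\cup Y_2\cup P\cup D\cup F$. Someone other than the victim holds part of $P$, and only $j$ can match the victim's bid there. Thus $\ell_j+1<111.1-\theta$. Agent $j$ then bids lower than the victim on $D$, so $x^2(D)=0$.

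Now write
$$\tau_0\cdot(x^2-x^1)=\tau_2\cdot(x^2-x^1)+(\tau_0-\tau_2)\cdot(x^2-x^1).$$
The first term is nonpositive by truthfulness. In the second term:

- $Y_1\cup Y_2$ contributes zero;
- $P$ contributes nonpositively;
- $D$ contributes at most $-0.9\eta b$;
- $F$ contributes at most 1, since the two reports differ there only on $y$.

Therefore
$$\tau_0\cdot x^2\le\tau_0\cdot x^1-0.9\eta b+1.\tag{5}$$

**Step 5: locking again.** Let $F'$ consist of $F$ and the chores held fractionally in $x^2$, so $|F'|\le2n$. Obtain $\tau_3$ from $\tau_2$ by changing nominal levels outside $F'$ as follows:

- bulk chores get $-113$ if held in $x^2$ and $113$ if not;
- chores of $P$ get $110$ if held in $x^2$ and $112$ if not;
- chores of $D$ get $500$.

Let $x^3$ be the new bundle. By locking, the holdings of the changed chores stay the same. At least one held bulk chore was changed, so $\theta\ge-113$. By (F2), $x^3$ agrees with $x^2$ outside $F'$, and so
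$$\tau_0\cdot x^3\le\tau_0\cdot x^2+2.2n.\tag{6}$$

The victim's bids on $P$ are below $226$, so only he and $j$ hold chores of $P$. Hence $j$ holds more than $W/2$ of them, and $\ell_j<226$. By (F2) and (F3), $j$ holds all of $D$ and none of $R$.

**Step 6: the partner returns to his standard report.** Let $x^4$ be the victim's bundle. By (F0) he holds some bulk, so $\theta\ge-113$. As before, he holds all of $R$, and only he and $j$ hold chores of $P$.

Let $\operatorname{loss}(P)$ now denote the net decrease in $j$'s holding of $P$. Monotonicity for $j$ gives
$$\operatorname{loss}(P)\le1+127\operatorname{loss}(D),\tag{7}$$
where the 1 accounts for $q$. The right-hand side is less than $W/2$, so $j$ still holds part of $P$. This implies $\ell_j+\theta<112.1$, and hence $\theta<112.1$ and $\ell_j<226$.

Since $226<350-115$, agent $j$ still holds all of $D$. By (7), the victim's total holding of $P$ increases by at most 1.

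Under $\tau_3$ the victim's levels on $P$ are distinct, while $j$ has a single level on $P$. So both $x^3$ and $x^4$ fill $P$ in increasing order of the victim's level, and one of them contains the other on $P$. The victim therefore takes on at most one chore's worth of $P$.

Since $\theta<113$, he holds no bulk chore of nominal level 113. By (F2) he holds no chore of nominal level 500. Outside $P$, he can thus take on chores only in $F'$, and
$$\tau_0\cdot x^4\le\tau_0\cdot x^3+1.1(2n+1).\tag{8}$$

Adding (4), (5), (6) and (8), and using $0.9\eta b\ge7.2n$ and $n\ge2$, we obtain
$$\tau_0\cdot x^4\le\tau_0\cdot x^0+5.5n+2.1-7.2n<\tau_0\cdot x^0.$$
Both $x^0$ and $x^4$ arise when all the other agents report their standard costs. So the victim with true costs $\tau_0$ gains by reporting $\tau_3$. This contradicts truthfulness and proves Theorem 5.1. ∎
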